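# On the Escape Times of SGD Without Replacement: Reshuffling Gains at Most a Factor 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling without replacement gives stochastic gradient descent (SGD) an extra drift, and Beneventano (2023) proposed that this drift may let it escape saddles significantly faster. We determine the largest possible gain on the logarithmic time scale of strict saddles, for losses with enough bounded derivatives. If SGD without replacement escapes within $t$ steps with probability bounded away from zero, then so does SGD with replacement within $(3/2+\varepsilon)t$ steps. The gradient noise may be arbitrarily degenerate, and the dataset size, the batch size and the number of escape directions are unrestricted. A quadratic example attains the constant $3/2$. The proof rests on a sharp comparison between sampling with and without replacement for polynomial statistics of any fixed degree.

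## 1 Introduction

### 1.1 The Problem and the Background

In practice SGD reshuffles the data at each epoch, so its batches are dependent. Roberts (2021) and Smith et al. (2021) observed that this biases the trajectory. Beneventano (2023) studied the bias when the product $c$ of the learning rate $\eta$ and the number of steps per epoch is not small.

One of the main conclusions of that article concerns saddles. Let $v$ be an eigenvector of the Hessian with eigenvalue $\lambda<0$, and suppose that
$$u:=\frac1n\sum_{i=1}^n\big\langle v,\nabla^2L(\theta,i)\,\nabla L(\theta,i)\big\rangle\neq0 .$$
The article predicts an escape in about $\log(1/(\eta|u|))/(c|\lambda|)$ epochs, driven by the drift. It contrasts this with the guarantees for SGD with replacement, which rely on diffusion and need noise along $v$.

This compares two upper bounds, proved under different hypotheses. Since $u$ can be nonzero when there is no noise along $v$, the true advantage of reshuffling might be unbounded. We therefore ask:

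> *On the same problem and with the same hyperparameters, how much sooner can SGD without replacement leave a saddle?*

### 1.2 Informal Overview of the Results

**Theorem 1 (informal version of Theorem 2 and Proposition 3).** *Consider a strict saddle of a smooth finite sum, on the logarithmic time scale. If SGD with replacement needs more than $t$ steps to escape with probability $1-o(1)$, then SGD without replacement needs more than $(2/3-\varepsilon)t$ steps with probability $1-o(1)$. The constant $2/3$ is optimal.*

The proposed speed-up therefore exists, but no analysis of the drift, to any order, can raise it above $3/2$.

> Whenever reshuffling produces a drift that leads to escape, sampling with replacement produces fluctuations that lead to escape too.

### 1.3 Where the Constant Comes From

Take batch size one and $n\approx1/\eta$. A pair of equal samples can move the parameters by about $\eta^2$. An epoch drawn with replacement contains order $n$ such pairs, with fluctuations of order $\sqrt n$. A reshuffled epoch contains none.

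Reshuffling can thus shift the iterate by $\eta^2n\approx\eta$ in a direction where independent sampling moves it by only $\eta^2\sqrt n\approx\eta^{3/2}$. A saddle amplifies both displacements exponentially, so the escape times are in the ratio $2:3$. The main work is to prove that no other mechanism does better.

### 1.4 Outline of the Article

Section 2 reviews earlier work. Section 3 states the lower bound and the matching example, and Section 4 states the comparison inequality. Section 5 discusses the limitations. The proofs are in the appendices.

## 2 Previous Work and Challenges

**Saddles.** Escape guarantees for SGD with independent steps assume that the noise excites an escape direction (Ge et al., 2015; Daneshmand et al., 2018; Jin et al., 2021). Qiu et al. (2026) drop this assumption and cover reshuffling. They prove asymptotic avoidance from almost every initialization with vanishing step sizes, which does not bound escape times. We know of no earlier bound comparing the escape times of the two algorithms on a general problem.

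**With vs without replacement.** Reshuffling has better guarantees on convex problems (Mishchenko et al., 2020; Z. Liu, 2026). For quadratics, X. Liu (2026) compares the expected updates and traces the difference to pairwise interactions between samples. Our example uses the vertices of a regular simplex, as do the counterexamples of De Sa (2020) and X. Liu (2026) to matrix inequalities.

**Comparison inequalities.** Hoeffding (1963) showed that a sum sampled without replacement is dominated in convex order by the sum sampled with replacement. There are decoupling inequalities for double-indexed permutation statistics (Zou et al., 2026) and concentration inequalities for complete U-statistics (Ai et al., 2026). We need statistics of arbitrary order that depend on the ordering and are biased by reshuffling. Domination fails for them, even up to constants.

**The challenges.** Escape may be caused by a Taylor term of any order. Moment bounds do not suffice, because a large second moment may come from rare events. Finally, escape directions with different rates interact nonlinearly.

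## 3 The Speed-Up of SGD Without Replacement

### 3.1 Notations and Setting

Let $L(\theta)=\frac1n\sum_{i=1}^nL(\theta,i)$ on $\mathbb R^d$, with $\nabla L(0)=0$. We call the problem *$K$-smooth* if the losses are $C^K$ and
$$\|\nabla^jL(\theta,i)\|\le1\qquad\text{for all } i,\quad 1\le j\le K,\quad\|\theta\|\le1,$$
in the operator norm of multilinear forms. Given samples $z_1,z_2,\ldots\in[n]$, SGD with batch size $b$ is
$$\theta_t=\theta_{t-1}-\frac\eta b\sum_{s=(t-1)b+1}^{tb}\nabla L(\theta_{t-1},z_s).$$
Under $\mathbb P_{\rm w}$ the samples are independent and uniform. Under $\mathbb P_{\rm wo}$ they are a concatenation of independent uniform permutations of $[n]$. For a fixed $\Delta>0$ we set
$$\alpha=\eta/b,\qquad \ell=\log(1/\alpha),\qquad T=\min\{t:\ L(\theta_t)\le L(0)-\Delta\}.$$

### 3.2 The Lower Bound

**Theorem 2.** *For every $A\ge1$ there is $\Delta_0>0$ with the following property. For $\varepsilon\in(0,1)$ and $\Delta\in(0,\Delta_0]$ there are $K=K(A,\varepsilon)$ and $C=C(A,\varepsilon,\Delta)$ such that*
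$$\mathbb P_{\rm wo}(T\le t)\ \le\ C\;\mathbb P_{\rm w}\Big(T\le\big(\tfrac32+\varepsilon\big)t\Big)+\frac C\ell\qquad\text{for all }t\le A\ell/\eta,$$
*whenever the problem is $K$-smooth, $\eta\le1/2$, $d\le\exp(\alpha^{-1/3})$, and $\theta_0$ is deterministic with $\|\theta_0\|\le\sqrt\alpha$.*

The constants are uniform over problems, so $n$, $d$ and the losses may all depend on $\eta$ and $b$. The small parameter is $\eta/b$. Hence the product of learning rate and Hessian may be of order one, and $c=\eta n/b$ is arbitrary.

### 3.3 The Constant Is Attained

Let $w_i=e_i-\frac1n\mathbf 1\in\mathbb R^n$. For $(x,y)\in\mathbb R\times\mathbb R^n$ define
$$L\big((x,y),i\big)=-\tfrac14\Big[\tfrac12x^2+(1+x)\langle w_i,y\rangle\Big].\tag{1}$$
This problem is $K$-smooth for every $K$, and $L=-x^2/8$. At the origin there is no gradient noise along the escape direction, while $\lambda=-1/4$ and $u=(1-1/n)/16$.

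**Proposition 3.** *Fix $c>0$, $\varepsilon>0$ and $\Delta\le1/8$. Run SGD on (1) from the origin with $b=1$ and $n=\lceil c/\eta\rceil$, and let $\eta\to0$. Without replacement, $T=4\ell/\eta+O(1/\eta)$ for every sequence of permutations. With replacement, $\mathbb P_{\rm w}(T\le(6-\varepsilon)\ell/\eta)\to0$.*

Theorem 2 is therefore false for every constant smaller than $3/2$. The escape takes about $4\ell/c$ epochs without replacement, exactly as Beneventano (2023) predicts.

## 4 Comparison between the Samplings

A *V-statistic of order $m$* is a function
$$f(z)=N^{-m}\sum_{\mathbf s\in[N]^m}h_{\mathbf s}(z_{s_1},\dots,z_{s_m}).$$
The kernels $h_{\mathbf s}$ may depend arbitrarily on the positions $\mathbf s$. Sums and products of V-statistics are again V-statistics.

**Theorem 4.** *For all $m$ and $A\ge1$ there is $C$ such that the following holds. Let $N\ge C$, $n\ge1$ and $\delta\ge N^{-A}$, and let $f$ be a real V-statistic of order $m$ with $|h_{\mathbf s}|\le1$. Then*
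$$\mathbb E_{\rm wo}f^2\le(\log N)^C\,\big(\mathbb E_{\rm w}f^2\big)^{2/3}+N^{-A},\tag{2}$$
$$\mathbb P_{\rm wo}(|f|\ge\delta)\le C\,\mathbb P_{\rm w}\big(|f|\ge\delta^{3/2}(\log N)^{-C}\big)+\frac1{\log N}.\tag{3}$$

Apply (2) to $(f-\mathbb E_{\rm w}f)/2$. Up to logarithms and a negligible term, the bias caused by reshuffling is then at most the cube root of the variance with replacement.

Both exponents are optimal. For $n=N$, the statistic $N^{-2}\sum_{s\ne s'}(\mathbf 1\{z_s=z_{s'}\}-1/N)$ equals $-(N-1)/N^2$ without replacement. With replacement its second moment is at most $2N^{-3}$.

**Corollary 5.** *Fix $m,A,B,\nu>0$. Let $f_1,\dots,f_J$, with $J\le N$, be $\mathbb R^d$-valued V-statistics of order $m$ whose kernels have norm at most $(\log N)^B$. For $N\ge C$ and $\delta\ge N^{-A}$,*
$$\mathbb P_{\rm wo}\big(\max_j\|f_j\|\ge\delta\big)\le C\,\mathbb P_{\rm w}\big(\max_j\|f_j\|\ge N^{-\nu}\delta^{3/2}\big)+\frac1{\log N},$$
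*where $C$ depends only on $m,A,B,\nu$.*

*Proof.* Take an integer $p\ge1/\nu$. Apply (3) to $J^{-1}(\log N)^{-2pB}\sum_j\|f_j\|^{2p}$, which has order $2pm$, at the level $N^{-1}(\log N)^{-2pB}\delta^{2p}$. ∎

## 5 Conclusions and Limitations

**Smoothness.** Beneventano (2023) assumes three derivatives, whereas our $K$ grows with $A$. No fixed number of derivatives would suffice.

**Proposition 6.** *Fix $K\ge3$, and take $c,\varepsilon,\Delta,b,n$ as in Proposition 3. There are $K$-smooth problems with a strict saddle at $\theta_0=0$ such that, as $\eta\to0$, $T\le4(K+2)\ell/\eta$ for every sequence of permutations, while $\mathbb P_{\rm w}(T\le\eta^{-3/2+\varepsilon})\to0$.*

**The factor $C$.** Theorem 2 transfers lower bounds that hold with probability $1-o(1)$. It does not compare medians, and our constants are large. Appendix C shows that the factor in front of $\mathbb P_{\rm w}$ cannot be one.

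**Scope.** The theorem says nothing about the polynomial times needed to cross flat regions or higher-order saddles. Our extremal example has $d=n+1$, and we do not know the optimal constant in bounded dimension.

**Conclusions.** The drift of SGD without replacement can shorten the escape from a strict saddle. For smooth losses, and in the sense of Theorem 2, it saves at most one third of the steps.

## Appendix A. Proof of Theorem 4

We realize both samplings on one product space. Sampling with replacement corresponds to random values of certain bits, and reshuffling to one fixed value of them.

Put $\Lambda=\lceil\log N\rceil$. Constants depend only on $m$ and $A$, and we may assume $\delta\le1$. If $n>N^3$, then $\mathbb P_{\rm wo}\le2\mathbb P_{\rm w}$ on $[n]^N$ and both claims are immediate. So assume $n\le N^3$.

### A.1 (Step 1) A Fourth-Moment Bound

A function has *degree at most $r$* if it is a sum of functions of at most $r$ variables each. The next lemma is a form of the global hypercontractivity of Keevash et al. (2024). We include a proof for completeness.

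**Lemma 7.** *Let $f$ have degree at most $r$ in independent finite-valued variables $X_i$. If $\mathbb E[f^2\mid X_S]\le G$ for all $|S|\le r$, then $\mathbb Ef^4\le128^r\,G\,\mathbb Ef^2$.*

*Proof.* Let $f=\sum_Sf_S$ be the Hoeffding decomposition. Put $\Theta f=\sum_S2^{-|S|}f_S$ and $\partial_Sf=\sum_{S'\supseteq S}f_{S'}$. We claim that every Hilbert-valued $f$ satisfies
$$\mathbb E\|\Theta f\|^4\le\sum_S\mathbb E\big(\mathbb E[\|\partial_Sf\|^2\mid X_S]\big)^2.$$
For one variable, write $f=a+g$ with $\mathbb Eg=0$. Expanding and using Cauchy–Schwarz gives
$$\mathbb E\|a+g/2\|^4\le\|a\|^4+2\|a\|^2\mathbb E\|g\|^2+\tfrac3{16}\mathbb E\|g\|^4\le(\mathbb E\|f\|^2)^2+\mathbb E\|g\|^4.$$
For several variables, apply this in $X_1$ and use induction on the two resulting terms. In the first, view $f$ as taking values in $L^2(X_1)$. In the second, fix $X_1$. These give the sets $S\not\ni1$ and $S\ni1$ respectively.

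Now apply the claim to $\Theta^{-1}f$. The components $f_{S'}$ with $S'\supseteq S$ remain orthogonal given $X_S$, so this costs a factor $16^r$. Since $\partial_Sf$ is a signed sum of $2^{|S|}$ averages of $f$ over coordinates in $S$, we have $\mathbb E[(\partial_Sf)^2\mid X_S]\le4^rG$. Finally, $\sum_S\mathbb E(\partial_Sf)^2\le2^r\mathbb Ef^2$. ∎

For bits whose biases are bounded away from $0$ and $1$, one can take $G=C\,\mathbb Ef^2$. Hölder's inequality then gives $\|f\|_2\le C\|f\|_1$.

### A.2 (Step 2) Collisions as Independent Switches

The *collision partition* of $n$ independent uniform samples from $[n]$ groups together the positions that carry equal values.

**Lemma 8.** *There are absolute constants $p,\gamma\in(0,1)$ and, for each $n$, exchangeable random partitions $\mathcal F,\mathcal F'$ of $[n]$ such that the collision partition has the following law.*

- *With probability $\gamma$, take $\mathcal F$, keep each block independently with probability $p$, and break the other blocks into singletons.*
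- *With probability $1-\gamma$, take $\mathcal F'$.*

*In both $\mathcal F$ and $\mathcal F'$, the expected number of blocks larger than $\Lambda$ is at most $Cn/\Lambda!$.*

*Proof.* An exchangeable law is determined by the law of $k=(k_j)_{j\ge2}$, where $k_j$ counts the blocks of size $j$. Let $W$ be this law for the collision partition. Let $\Pi$ be the law of independent Poisson variables with means $\mu_j=n/(e\,j!)$, $j\ge2$. Define
$$S(k)=(S_0,S_1)=\sum_{j\ge2}k_j\,(j-1,\,j),\qquad\bar S=\mathbb E_\Pi S=(n/e,\ n-n/e),\qquad x=S(k)-\bar S.$$
The numbers of items drawn $j=0,1,2,\dots$ times are independent Poisson$(\mu_j)$ variables conditioned on $k_0=S_0$ and $k_1=n-S_1$. So $W(k)=\Pi(k)\,q(S_0)\,q(n-S_1)/Z$, where $q$ is the Poisson$(n/e)$ mass function and $Z\le(\max q)^2\le C/n$. Stirling's formula gives $q(i)\ge(e\sqrt n)^{-1}\exp(-e(i-n/e)^2/n)$ for $0\le i\le n$. Hence
$$W(k)\ge C^{-1}\,\Pi(k)\exp(-e|x|^2/n)\qquad\text{whenever }S_1(k)\le n.\tag{4}$$

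Let $k\sim\Pi$, and let $k'$ be independent Poisson variables with means $\vartheta\mu_j$, where $\vartheta\le1/2$. By Chebyshev's inequality, the event
$$|S(k+k')-(1+\vartheta)\bar S|\le C_1\sqrt n\tag{5}$$
has probability at least $1/2$ for an absolute constant $C_1$. For $n\ge n_0$ it implies $S_1(k+k')\le n$. Let $\mathcal F$ have block counts $k+k'$ conditioned on (5), completed by singletons. Keeping its blocks with probability $p=1/(1+\vartheta)$ produces the law $W'$ of $k$ given (5).

Fix $k$ in the support of $W'$, so that $|x|\le2n$, and put $\zeta=-4x/n$. Then (5) implies
$$\langle\zeta,S(k')-\vartheta\bar S\rangle\ge4|x|^2/n-4C_1|x|/\sqrt n.$$
Since $|\zeta|\le8$, the logarithm of the exponential moment of the left side is at most $C_2\vartheta n|\zeta|^2$, with $C_2$ absolute. Choose $\vartheta\le1/(16C_2)$. Chernoff's bound and (4) give
$$W'(k)\le2\,\Pi(k)\exp\big(-3|x|^2/n+4C_1|x|/\sqrt n\big)\le C_3W(k).$$
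For $n<n_0$, let $\mathcal F$ consist of singletons. Then $W'\le e^{n_0}W$, and we enlarge $C_3$ accordingly.

Take $\gamma=1/(2C_3)$ and give $\mathcal F'$ the law $(W-\gamma W')/(1-\gamma)\le2W$. The last claim holds because an item is drawn at least $\Lambda$ times with probability at most $1/\Lambda!$, and $\sum_{j>\Lambda}\mu_j\le n/\Lambda!$. ∎

**The coupling.** For each epoch draw independently a uniform permutation $\pi$ and partitions $\mathcal F,\mathcal F'$ of its positions. We call these data, over all epochs that meet $[N]$, the *frame*. Given the frame, draw independently:

- a uniform *shift* $a_g\in\mathbb Z/|g|\mathbb Z$ for each block $g$ of either partition;
- a bit $\beta\sim\mathrm{Bernoulli}(\gamma)$ for each epoch;
- a bit $\xi_g\sim\mathrm{Bernoulli}(p)$ for each $g\in\mathcal F$.

A block $g=\{s_0,\dots,s_{|g|-1}\}$ is *rotated* by $s_i\mapsto s_{i+a_g}$ and *collapsed* by $s_i\mapsto s_{a_g}$. In both cases the image of any single point is uniform on $g$.

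Let $\phi$ collapse the blocks of $\mathcal F$ with $\beta\xi_g=1$ and rotate the others. Let $\phi'$ rotate all blocks of $\mathcal F'$ if $\beta=1$, and collapse them all if $\beta=0$. The samples of the epoch are $z=\pi\circ\phi\circ\phi'$.

By Lemma 8 and exchangeability, the level sets of $\phi\circ\phi'$ have the law of the collision partition. Since $\pi$ gives them uniformly random distinct labels, $z$ has law $\mathbb P_{\rm w}$. If instead the bits $\omega=(\beta,\xi)$ are fixed to $\omega^\circ=(1,0)$, both maps are permutations and $z$ has law $\mathbb P_{\rm wo}$.

Each sample is determined by querying, in turn, $\beta$, a shift, a bit $\xi_g$ and another shift. So $f$ has degree at most $4m$ in the shifts and bits.

All blocks have size at most $\Lambda$, except with probability $CN^3/\Lambda!\le N^{-A}$. Fix a frame with this property. Then $z_1,\dots,z_N$ depend on at most $M=2N\Lambda$ bits.

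### A.3 (Step 3) Extrapolating in the Bits

For a set $R$ of blocks and given shifts $a_R$, put
$$\Phi(\omega)=\mathbb E[f^2\mid a_R,\omega],\qquad\sigma^2=\mathbb E[f^2\mid a_R].$$

**Lemma 9.** $\ \Phi(\omega^\circ)\le\big(\Lambda(1+|R|)\big)^C\sigma^{4/3}$.

*Proof.* The function $\Phi\ge0$ has degree at most $4m$, so $\|\Phi\|_2\le C\sigma^2$. Freeze to their values in $\omega^\circ$ the bits $\xi_g$ with $g\in R$ and the bits $\beta$ of the epochs that meet $R$. Call the restricted function $\Phi'$. At most $2|R|$ bits are frozen, so Cauchy–Schwarz on the Fourier coefficients gives
$$\|\Phi'\|_2\le C(1+|R|)^{2m}\sigma^2.\tag{6}$$

*An orthonormal system.* Write $\chi$ for a standardized bit and $\chi_S=\prod_{g\in S}\chi(\xi_g)$. In an epoch with $\beta$ frozen, use the functions $\chi_S$ of the free bits, with weight $|S|$. In any other epoch, use $1$ with weight $0$, $\chi(\beta)$ with weight $1$, and $\gamma^{-1/2}\beta\chi_S$ for $S\ne\emptyset$ with weight $|S|$. Take products over epochs and add the weights.

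This system is orthonormal. Its span contains $\Phi'$, because $\xi$ has no effect when $\beta=0$. At most $M^j$ elements of weight $j$ occur in $\Phi'$, and each is bounded by $C^j$. Let $c_j$ be the sum of the absolute values of their coefficients. Then
$$c_j\le M^{j/2}\|\Phi'\|_2.\tag{7}$$

*A second bound on $c_j$.* Call two distinct positions *linked* if their $\mathcal F'$-blocks meet a common $\mathcal F$-block. Each position is linked to at most $\Lambda^3$ others.

The function $f^2$ is an average over $\mathbf s\in[N]^{2m}$ of kernels bounded by one. Fix $\mathbf s$. Let $U$ be its set of positions in epoch $e$, and let $j_e$ be the largest number of disjoint linked pairs in $U$. Consider the law of the restriction of $\phi\circ\phi'$ to $U$, as a function of the free bits.

- Suppose $\beta=1$ and condition on the permutation $\phi'$. A free bit $\xi_g$ matters only if $g$ contains two points of $\phi'(U)$. At most $j_e$ blocks do.
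- Suppose $j_e=0$ and $\beta$ is free. For both values of $\beta$, the points of $U$ move independently, first uniformly in their $\mathcal F'$-block and then uniformly in the $\mathcal F$-block reached. So $\beta$ does not matter either.

Thus this law involves only weights at most $j_e$. It is a mixture of functions of boundedly many bits, so the total variation norms of its coefficients sum to at most $C$.

The epochs are independent given $\omega$. Hence the kernel indexed by $\mathbf s$ contributes only to weights at most $\sum_ej_e\le m$, with absolute coefficient sum at most $C$. The fraction of tuples that contain $j$ disjoint linked pairs is at most $C(\Lambda^3/N)^j$. Therefore
$$c_j\le C(\Lambda^3/N)^j.\tag{8}$$

Multiply (7) to the power $2/3$ by (8) to the power $1/3$. The powers of $N$ cancel, leaving $c_j\le\Lambda^C\|\Phi'\|_2^{2/3}$. Since $\Phi(\omega^\circ)\le C\sum_{j\le m}c_j$, the lemma follows from (6). ∎

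Taking $R=\emptyset$ and averaging over frames with Jensen's inequality proves (2).

### A.4 (Step 4) From Moments to Probabilities

We reveal influential shifts adaptively, in the spirit of the regularity lemma of Diakonikolas et al. (2010). Put $\epsilon_0=N^{-3A-1}$ and start from $R=\emptyset$. Suppose that $\sigma^2\ge\epsilon_0$ and that some values of at most $4m$ unrevealed shifts would more than double $\sigma^2$. Then reveal the true values of those shifts and repeat. Otherwise stop. The variables not revealed keep their product law.

The process $\sigma^2$ is a martingale. In each round $\sigma^2+\epsilon_0$ is multiplied by a variable $Y$ of mean one, and $Y\ge3/2$ with probability at least $\Lambda^{-4m}$. Hence
$$\mathbb E\log Y=-\mathbb E[Y-1-\log Y]\le-\Lambda^{-4m}/C.$$
Since $\log(\sigma^2+\epsilon_0)$ stays in an interval of length $C\Lambda$, the expected number of rounds is at most $C\Lambda^{4m+1}$. So $|R|\le\Lambda^{4m+3}$ at the end, except with probability $C/\Lambda^2$.

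Let $\mathcal B$ be the event that $|R|\le\Lambda^{4m+3}$ and $\Phi(\omega^\circ)\ge\delta^2/\Lambda^2$ at the end. By Markov's inequality, conditionally on the frame,
$$\mathbb P_{\rm wo}(|f|\ge\delta)\le\mathbb P(\mathcal B)+C/\Lambda^2.$$

On $\mathcal B$, Lemma 9 gives $\sigma^2\ge\delta^3\Lambda^{-C}\ge\epsilon_0$. The procedure therefore stopped because no $4m$ shifts can more than double $\sigma^2$. Conditioning on $4m$ bits as well costs a constant factor. Lemma 7 gives $\mathbb E[f^4\mid a_R]\le C\sigma^4$, and the Paley–Zygmund inequality gives $\mathbb P(|f|\ge\sigma/2\mid a_R)\ge1/C$. Thus
$$\mathbb P(\mathcal B)\le C\,\mathbb P_{\rm w}\big(|f|\ge\delta^{3/2}\Lambda^{-C}\big).$$
Averaging over frames proves (3). ∎

## Appendix B. Proof of Theorem 2

We construct V-statistics whose sizes decide when the trajectory leaves the saddle, and then apply Corollary 5.

We may assume that $\alpha$ is small and that $t\ge1$ is an integer. Set
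$$\nu=\frac{\varepsilon}{10^5A},\qquad k=\Big\lceil\frac{4A}\nu\Big\rceil,\qquad q=k+1,\qquad K=q+2,\qquad\tau=\Big\lceil\frac{3t}2\Big\rceil,\qquad N=\Big\lceil\frac{2A\ell}\alpha\Big\rceil .$$
Then $\eta\tau\le2A\ell$, and the first $\tau$ steps use at most $N$ samples. We write $X\lesssim Y$ for $X\le C\ell^CY$ with $C=C(A,\varepsilon)$.

Let $g_s$ and $H_s$ be the gradient and Hessian at $0$ of the $s$-th batch loss. Put $H=\nabla^2L(0)$ and $J=I-\eta H$, and let
$$a_s=\eta\sum_{u\le s}g_u,\qquad E_s=\eta\sum_{u\le s}(H_u-H).$$
Let $\mathcal A$ be the event that $\|a_s\|,\|E_s\|\le\alpha^{1/4}$ for all $s\le3A\ell/\eta$.

We use the following bound (Gross and Nesme, 2010). Draw $M$ matrices, with or without replacement, from a centered finite family of symmetric $d\times d$ matrices of norm at most $2$. Their sum has norm above $x$ with probability at most $2d\,e^{-x^2/(16M)}$. Vectors are covered by symmetric dilation, and complete reshuffled epochs sum to zero. Since $\log d\le\alpha^{-1/3}$, a union bound gives $\mathbb P(\mathcal A^c)\le\alpha$ under both laws.

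### B.1 (Step 1) Leaving a Small Ball Suffices

**Lemma 10.** *There is $\Delta_0(A)>0$ such that, on $\mathcal A$ and for $\Delta\le\Delta_0$:*

*(a) $\|\theta_s\|\le\alpha^{1/8}$ for $s\le\ell/(20\eta)$;*

*(b) if $\|\theta_s\|>\alpha^{6\nu}$ for some $s\le\tau$, then $T\le\tau+2000A\nu\ell/\eta$.*

*Proof.* Constants in this proof are absolute. We absorb the noise by a change of variables similar to that of Qiu et al. (2026). Put $y_s=\theta_s+a_s+E_s\theta_s$. As long as the iterates stay in the unit ball, $\|y_s-\theta_s\|\le3\alpha^{1/4}$, and Taylor's formula gives
$$\|y_s-Jy_{s-1}\|\le C\eta\big(\|y_{s-1}\|^2+\alpha^{1/4}\big).\tag{9}$$
By induction $\|y_s\|\le C\alpha^{1/4}e^{2\eta s}$ in the range of (a), which proves (a).

Let $\rho(y)=-\langle y,Hy\rangle/\|y\|^2$ and $\rho_s=\rho(y_s)$. Jensen's inequality for the spectral measure of $J\succeq I/2$ gives
$$1+\eta\rho(y)\le\|Jy\|/\|y\|\le1+\eta\rho(Jy).$$
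Suppose that $\|y_{s-1}\|$ lies between $\alpha^{1/8}$ and a small constant, and put $e_s=C(\|y_{s-1}\|+\alpha^{1/8})$. Then (9) yields
$$\rho_s\ge\rho_{s-1}-\eta e_s,\qquad1+\eta(\rho_{s-1}-e_s)\le\frac{\|y_s\|}{\|y_{s-1}\|}\le1+\eta(\rho_s+e_s).\tag{10}$$

Consider the first time that $\|\theta_s\|>\alpha^{6\nu}$. Since its last upcrossing of $\alpha^{1/8}$, the norm $\|y_s\|$ has grown by a factor at least $\alpha^{-1/16}/4$. This took at most $2A\ell/\eta$ steps, each with $e_s=o(1)$. By (10), one of these steps has $\rho_s\ge4\kappa$, where $\kappa=1/(140A)$.

Let $r_0$ be a small absolute multiple of $\kappa^2$. From that step until $\|y_s\|$ exceeds $r_0$, we claim that $\rho_s\ge2\kappa$ and that $\|y_s\|$ grows by a factor at least $1+\eta\kappa$ per step. This follows from (10) by induction, because geometric growth keeps $\sum\eta e_s\le Cr_0/\kappa+o(1)\le\kappa$.

Hence $\|y_s\|\in(r_0,2r_0]$ at some time $s\le\tau+2000A\nu\ell/\eta$. At that time
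$$L(\theta_s)-L(0)\le-\kappa r_0^2+Cr_0^3+o(1)\le-\kappa r_0^2/2=:-\Delta_0.\qquad∎$$

### B.2 (Step 2) A Linear Two-Point Problem

We combine Carleman linearization with the Lyapunov–Perron method. Let
$$\mathcal E=\bigoplus_{j=0}^q(\mathbb R^d)^{\otimes j},\qquad\iota(\theta)=(1,\theta,\dots,\theta^{\otimes q}).$$
We give $\mathcal E$ the sum of the projective tensor norms. Multilinear maps and their tensor products then extend with bounds independent of $d$.

Replacing the batch gradient by its Taylor polynomial of degree $q$, the $s$-th step becomes
$$F_s(\theta)=J\theta-\eta g_s-\eta(H_s-H)\theta-\eta\cdot(\text{terms of degrees }2,\dots,q).$$
Expand each $F_s(\theta)^{\otimes j}$ and discard the terms of degree above $q$. This defines a linear map $M_s$ on $\mathcal E$. For $\|\theta\|\le1$ we have $\|\iota(F_s(\theta))-M_s\iota(\theta)\|\le C\eta\|\theta\|^{q+1}$. Hence, when $\|\theta_{s-1}\|\le1$,
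$$\|\iota(\theta_s)-M_s\iota(\theta_{s-1})\|\le C\eta\|\theta_{s-1}\|^{q+1}.\tag{11}$$

Let $D=\bigoplus_jJ^{\otimes j}$. Then $\|D^{\pm1}-I\|$ and $\|M_s-D\|$ are at most $C\eta$. Call $\eta g_s$ and $\eta(H_s-H)$ the *noise factors*, and split $M_s-D=U_s+V_s+R_s$ as follows.

- $U_s$ collects the terms with no noise factor. It maps each component of $\mathcal E$ to components of lower degree.
- $V_s$ collects the terms with one noise factor and all other factors equal to $J$. It is a fixed linear function of the noise factors, so $\|\sum_{u\le s}V_u\|\le C\alpha^{1/4}$ on $\mathcal A$.
- $R_s$ collects the rest. Each term has a noise factor and another factor of size $O(\eta)$, so $\|R_s\|\le C\eta\alpha^{1/4}$ on $\mathcal A$.

Write the eigenvalues of $J$ as $e^{\eta r}$ with $r\in[-2,1]$, and round each $r$ up to a multiple of $1/\ell$. This splits $\mathbb R^d$ into $O(\ell)$ orthogonal bands. The *rate* of a tensor product of bands is the sum of their rounded values.

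For $\kappa\in[0,2]$, let $P_\kappa$ project onto the products of rate above $\kappa$, and let $Q_\kappa=I-P_\kappa$. There are $O(\ell^q)$ products, and rounding changes a rate by at most $q/\ell$. So for $0\le u\le\tau$,
$$\|D^uQ_\kappa\|\lesssim e^{\kappa\eta u},\qquad\|D^{-u}P_\kappa\|\lesssim e^{-\kappa\eta u}.\tag{12}$$
Every $P_\kappa$ annihilates degree $0$, and $P_2$ also annihilates degree $1$.

Call a function of the samples *admissible* if, for every fixed $B$, it is within $\alpha^B$ on $\mathcal A$ of a V-statistic of bounded order with kernels $\lesssim1$. Here the order and the constants may depend on $B$. Sums and compositions of admissible vectors and operators are admissible.

**Lemma 11.** *Let $\kappa\in[0,2]$ and $s\le\tau$. On $\mathcal A$, for all $w,w',e_1,\dots,e_s\in\mathcal E$, the problem*
$$Z_u=M_uZ_{u-1}+e_u\quad(1\le u\le s),\qquad Q_\kappa Z_0=Q_\kappa w,\qquad P_\kappa Z_s=P_\kappa w'$$
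*has a unique solution, and*
$$\max_ue^{-\kappa\eta u}\|Z_u\|\lesssim\|Q_\kappa w\|+e^{-\kappa\eta s}\|P_\kappa w'\|+\sum_ue^{-\kappa\eta u}\|e_u\|.\tag{13}$$
*For $e=0$, the operators $w\mapsto e^{-\kappa\eta u}Z_u$ (with $w'=0$) and $w'\mapsto Z_s$ (with $w=0$) are admissible.*

*Proof.* Let $G(u,v)=D^{u-v}Q_\kappa$ for $v\le u$, and $G(u,v)=-D^{u-v}P_\kappa$ for $v>u$. The problem is equivalent to $Z=Z^*+\mathcal GZ$, where
$$Z^*_u=D^uQ_\kappa w+D^{u-s}P_\kappa w'+\sum_{v=1}^sG(u,v)e_v,\qquad(\mathcal GZ)_u=\sum_{v=1}^sG(u,v)(M_v-D)Z_{v-1}.$$
We use the left side of (13) as the norm on sequences. Split $\mathcal G=\mathcal G_U+\mathcal G_V+\mathcal G_R$. By (12), each part has norm $\lesssim1$, and $\|\mathcal G_R\|\lesssim\alpha^{1/4}$. Since $G$ preserves degrees, $\mathcal G_U^{q+1}=0$.

Let $X$ have norm one and put $Z=\mathcal GX$. Then $Z_v=DZ_{v-1}+(M_v-D)X_{v-1}$, so $\|Z_v-Z_{v-1}\|\lesssim\eta e^{\kappa\eta v}$. Also $\|G(u,v+1)-G(u,v)\|\lesssim\eta e^{\kappa\eta(u-v)}$ for $v\ne u$. Summing by parts against the partial sums of $V_v$ gives $\|\mathcal G_V\mathcal G\|\lesssim\alpha^{1/4}$.

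Thus $\|\mathcal G^2-\mathcal G_U\mathcal G\|\lesssim\alpha^{1/4}$, and by iteration $\|\mathcal G^{q+2}\|\lesssim\alpha^{1/4}$. The Neumann series for $(I-\mathcal G)^{-1}$ converges, which gives existence, uniqueness and (13). Boundedly many of its terms achieve any accuracy $\alpha^B$.

It remains to see that each term is a V-statistic. The operator $M_v-D$ is the sum of $I-D$ and of terms $\alpha^i\sum_{\mathbf p}W_i(z_{\mathbf p})$ for $1\le i\le q$. Here $\|W_i\|\le C$, and $\mathbf p$ ranges over the $i$-tuples of positions in batch $v$. Expand $\mathcal G^j$ accordingly. A factor $I-D$, summed over $v$, contributes at most $C\eta\tau\lesssim1$. In every other factor the tuple $\mathbf p$ determines $v$ and has weight $\alpha^i\lesssim N^{-i}$. The exponentials from (12) telescope to the stated normalizations. ∎

### B.3 (Step 3) The Statistics That Decide Escape

Let $Y^\kappa$ solve the problem of Lemma 11 on $[0,\tau]$ with $w=\iota(\theta_0)$, $w'=0$ and $e=0$. Let $O_sw'\in\mathbb R^d$ be the degree-one part of $w'-Z_s$, where $Z$ solves the problem on $[0,s]$ with $\kappa=2$, $w=0$ and $e=0$. With $\kappa_i=2i/k$, define
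$$f_{i,s}=e^{-\kappa_i\eta s}\,O_s\big(Y_s^{\kappa_i}-Y_s^{\kappa_{i-1}}\big),\qquad1\le i\le k,\quad1\le s\le t.$$
These vectors are admissible, and $\|O_s\|\lesssim1$. Informally, $f_{i,s}$ is the amplitude of the part of the trajectory that grows at a rate close to $\kappa_i$.

**Lemma 12.** *Put $\delta_i=\alpha^{2\nu}e^{-\kappa_i\eta t}$. On $\mathcal A$:*

*(a) if $\|\theta_s\|\le\alpha^{6\nu}$ for all $s\le\tau$, then $\max_s\|f_{i,s}\|\lesssim\alpha^{2\nu}\delta_i^{3/2}$ for every $i$;*

*(b) if $\|\theta_s\|>\alpha^\nu$ for some $s\le t$, then $\max_s\|f_{i,s}\|\ge\delta_i$ for some $i$.*

*Proof.* Our choice of $q$ and $k$ ensures that $\alpha^{\nu(q-1)}\le e^{-2\eta\tau}$ and $e^{(\kappa_i-\kappa_{i-1})\eta\tau}\le\alpha^{-\nu}$.

(a) Apply (13) to $\iota(\theta_s)-Y^\kappa_s$, using (11) and $\|P_\kappa\iota(\theta_\tau)\|\lesssim\alpha^{6\nu}$. This gives
$$e^{-\kappa\eta s}\|\iota(\theta_s)-Y_s^\kappa\|\lesssim\alpha^{6\nu}e^{-\kappa\eta\tau}.$$
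Using this for $\kappa_{i-1}$ and $\kappa_i$, we obtain
$$\|f_{i,s}\|\lesssim\alpha^{6\nu}e^{-\kappa_{i-1}\eta\tau}\le\alpha^{5\nu}e^{-3\kappa_i\eta t/2}=\alpha^{2\nu}\delta_i^{3/2}.$$

(b) Let $s$ be the first such time. Then $\|\theta_s\|\le(1+\eta)\alpha^\nu+2\alpha^{1/4}\le2\alpha^\nu$. We apply (13) three times.

First, $\|P_2\iota(\theta_s)\|\lesssim\alpha^{2\nu}$, so $\|O_s\iota(\theta_s)-\theta_s\|\lesssim\alpha^{2\nu}$.

Second, consider the sequence $\iota(\theta_u)-Y_u^2$ on $[0,s]$. Subtract from it the solution with the same boundary data and $e=0$. What remains has zero boundary data and the errors (11). Hence
$$\|O_s(\iota(\theta_s)-Y_s^2)\|\lesssim e^{2\eta s}\alpha^{\nu(q+1)}\le\alpha^{2\nu}.$$

Third, $F_u(-a_{u-1})=-a_u+O(\eta\alpha^{1/4})$, so $\iota(-a_u)$ satisfies the recursion with errors $O(\eta\alpha^{1/4})$. Comparing it with $Y^0$ at $\kappa=0$ gives $\|Y_s^0-\iota(0)\|\lesssim\alpha^{1/4}$. Since $O_s\iota(0)=0$, we get $\|O_sY_s^0\|\lesssim\alpha^{1/4}$.

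Telescoping from $\kappa_0=0$ to $\kappa_k=2$ now gives
$$\Big\|\theta_s-\sum_{i=1}^ke^{\kappa_i\eta s}f_{i,s}\Big\|\lesssim\alpha^{2\nu}.$$
If $\|f_{i,s}\|<\delta_i$ for all $i$, then $\|\theta_s\|\lesssim\alpha^{2\nu}$, a contradiction. ∎

### B.4 (Step 4) Summing Up

Since $|L(\theta)-L(0)|\le\|\theta\|^2/2$ in the unit ball, $T\le t$ forces $\|\theta_s\|>\alpha^\nu$ for some $s\le t$. If $t\le\ell/(20\eta)$, Lemma 10(a) gives $\mathbb P_{\rm wo}(T\le t)\le\alpha$ and we are done. Otherwise, our choice of $\nu$ gives $\tau+2000A\nu\ell/\eta\le(\frac32+\varepsilon)t$.

Let $\tilde f_{i,s}$ be V-statistics within $\alpha^{3A+2}$ of $f_{i,s}$ on $\mathcal A$. They are the same functions of the samples under both laws. By Lemma 12(b), and by Corollary 5 with $\nu/2$ in place of $\nu$,
$$\mathbb P_{\rm wo}(T\le t)\le\alpha+\sum_{i=1}^k\mathbb P_{\rm wo}\Big(\max_s\|\tilde f_{i,s}\|\ge\frac{\delta_i}2\Big)\le C\sum_{i=1}^k\mathbb P_{\rm w}\Big(\max_s\|\tilde f_{i,s}\|\ge\alpha^\nu\delta_i^{3/2}\Big)+\frac C\ell .$$
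On $\mathcal A$, each event on the right contradicts the conclusion of Lemma 12(a). It therefore implies $\|\theta_s\|>\alpha^{6\nu}$ for some $s\le\tau$, and Lemma 10(b) gives $T\le(\frac32+\varepsilon)t$. ∎

## Appendix C. The Examples

Throughout, $h=\eta/4$ and $\ell=\log(1/\eta)$. Constants may depend on $c$, $\Delta$ and $K$.

### C.1 Proof of Proposition 3

The iteration is
$$x_s=(1+h)x_{s-1}+h\langle w_{z_s},y_{s-1}\rangle,\qquad y_s=y_{s-1}+h(1+x_{s-1})w_{z_s},$$
and $T$ is the first time that $|x_s|\ge\sqrt{8\Delta}$. Put $X_s=(1+h)^{-s}x_s$.

*With replacement.* Both $y_{s\wedge T}$ and $X_{s\wedge T}$ are martingales. We have $\mathbb E\|y_{s\wedge T}\|^2\le4h^2s$ and $\frac1n\sum_i\langle w_i,y\rangle^2\le\|y\|^2/n$. Therefore
$$\mathbb EX_{t\wedge T}^2\le\frac{4h^4}n\sum_{s\ge1}s(1+h)^{-2s}\le C\eta^3.$$
Chebyshev's inequality gives $\mathbb P_{\rm w}(T\le t)\le C\eta^3e^{2ht}$. At $t=(6-\varepsilon)\ell/\eta$ this equals $C\eta^{\varepsilon/2}$.

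*Without replacement.* Let $j_s\in\{0,\dots,n-1\}$ be the number of samples used in the current epoch before step $s$. Since $\langle w_i,w_{i'}\rangle=\mathbf 1\{i=i'\}-1/n$,
$$\langle w_{z_s},y_{s-1}\rangle=-\frac{hj_s}n+O\Big(h\Big\lceil\frac sn\Big\rceil\max_{u<s}|x_u|\Big).\tag{14}$$
For $t\le2\ell/h$ it follows that
$$X_t=-h^2\sum_{s\le t}(1+h)^{-s}\frac{j_s}n+O\Big(h\ell^2\max_{s<t}|X_s|\Big).$$
The first term has modulus at most $h$. For $t\ge n$ its modulus is at least $h/C$, from the first epoch alone. By induction $|X_t|\le2h$, so the second term is $o(h)$. Thus $|x_t|\le2h(1+h)^t$ throughout this range, and $|x_t|\ge h(1+h)^t/C$ for $t\ge n$. This gives $T=\ell/h+O(1/h)$. ∎

### C.2 Proof of Proposition 6

Add a coordinate $v\in\mathbb R$ and take
$$L\big((x,y,v),i\big)=-\tfrac14\Big[(1+x)\langle w_i,y\rangle+\tfrac12v^2+v\,\psi(x)\Big],\qquad\psi(x)=c_K(-x-h)_+^{K+1},$$
with $c_K>0$ small enough for $K$-smoothness. Then $L=-v^2/8-v\psi(x)/4$. The update of $y$ is unchanged, and
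$$x_s=x_{s-1}+h\langle w_{z_s},y_{s-1}\rangle+hv_{s-1}\psi'(x_{s-1}),\qquad v_s=(1+h)v_{s-1}+h\psi(x_{s-1}).$$

*With replacement.* Until $|x|$ first exceeds $h$, we have $v=0$ and $L=0$. Stopped at that time, $x_t$ is a martingale with second moment at most $4h^4t^2/n$. Hence $\mathbb P_{\rm w}(T\le t)\le4h^2t^2/n\le C\eta^3t^2$.

*Without replacement.* Before time $T$ we have $0\le v\le1$. For $t\le\min\{T,(K+2)\ell/h\}$, induction with (14) gives $|x_t|\le h\ell^2$ and
$$x_t=-h^2\sum_{s\le t}\frac{j_s}n+O\big(h^2\ell^4+\ell(h\ell^2)^K\big).$$
So $x_t\le-2h$ once $t\ge C/h$. From then on $v_t\ge c_Kh^{K+1}\big((1+h)^{t-C/h}-1\big)$, which exceeds $1$ before time $(K+2)\ell/h$. ∎

### C.3 The Factor in Theorem 2 Cannot Be One

Take $d=b=1$, $n=\lceil\ell/\eta\rceil$, $\theta_0=0$ and $L(x,i)=-x^2/8+\sigma_ix/4$, where $\sigma=(1,-1,0,\dots,0)$. Then
$$(1+h)^{-t}x_t=-h\sum_{s\le t}(1+h)^{-s}\sigma_{z_s}.$$
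Without replacement there are two nonzero terms per epoch. With probability tending to one, the first two are at least $\sqrt\ell/h$ steps apart. The first then dominates the sum of all the others, so $\mathbb P_{\rm wo}(T\le6n)\to1$. With replacement, the iterate stays at $0$ for $10n$ steps with probability $(1-2/n)^{10n}\to e^{-20}$. So for $\varepsilon\le1/6$ and $A\ge7$, the factor in front of $\mathbb P_{\rm w}$ must exceed one.
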